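# ERRATIC CONVERGENCE OF SEQUENTIAL QUADRATIC PROGRAMMING FOR THE SYMMETRIC PARETO EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Lei and Xie solve the symmetric Pareto Eigenvalue Complementarity Problem (EiCP) for a matrix pair $(A,B)$ by sequential quadratic programming (SQP) with a fixed matrix $M$ and exact line search. They report erratic convergence for $M=I$. This article asks whether such behavior is harmful. We take $M=\theta B$ with $\theta$ small, and study the asymptotic convergence factor $R$ at a nondegenerate local minimizer with at least two positive components. For $\theta$ below an explicit bound, the worst value of $R$ is found exactly. It is $1-\Theta(\theta)$, and every run whose step sizes keep a positive mean square distance from a certain constant is strictly faster. In any dimension, for suitable intervals of $\theta$, open sets of initial points give $1-R$ any prescribed order between $\theta$ and $1/\log(1/\theta)$. When the pair restricted to the support has only two distinct eigenvalues, the typical order is determined. For most $\theta$, and most nearby initial points outside the constraint ellipsoid, it is $\sqrt\theta$.

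**Key words:** *Pareto eigenvalue complementarity problem, sequential quadratic programming, exact line search, convergence factor, Boole transformation*

**Mathematics Subject Classification:** *65F15, 90C33, 90C55, 37E05*

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. The symmetric Pareto **EiCP** asks for a scalar $\lambda$ and a vector $x\ne0$ with

$$x\ge0,\qquad (A-\lambda B)x\ge0,\qquad x^T(A-\lambda B)x=0. \tag{1.1}$$

Problems of this kind describe equilibria under unilateral constraints [18]. The solutions are the stationary points of the Rayleigh quotient on the nonnegative orthant [16]. They have been computed by projected gradient [11], active set [5], partial linearization [7] and DC algorithms [13].

Zhu, Lei and Xie [21] proposed an SQP algorithm that uses one positive definite matrix $M$ in all subproblems and minimizes an $\ell_1$ penalty function exactly along each direction. They proved that accumulation points are stationary when the penalty parameter is large enough. In their experiments the variant with $M=I$, called SSQP(I), has oscillating residuals and converges slowly. Its iteration count also reacts little to the problem size. In Table 2 of [21], where $B=I$ and the eigenvalues of $A$ range up to 1000, the count stays between 3039 and 4509, while that of the diagonal variant runs from 113 to 1546.

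This paper is concerned with the following question: *when the fixed matrix is much too small, what do the exact step sizes do, and does their irregularity slow the algorithm down?*

We take $M=\theta B$ with $\theta$ small. For $B=I$, this is SSQP(I) applied to $A/\theta$, with the penalty parameter scaled likewise. Let $\bar x$ be a nondegenerate local minimizer with at least two positive components (Assumption 2.1), and let $R=\limsup_k\|x_k-\bar x\|^{1/k}$. We prove three results.

1. For $\theta$ below an explicit bound, the largest value of $R$ is $1-\kappa\theta/\gamma$. Here $\gamma$ is the spread of the eigenvalues on the support, and $\kappa\in(\frac12,1)$ solves a quadratic equation. This value is attained with convergent step sizes, and oscillation in mean square makes $R$ strictly smaller (Theorem 3.2).
2. For each $N\ge C\log(1/\theta)$, changing a small $\theta$ by a bounded factor produces an attracting cycle of $N$ step sizes, with $-\log R$ of order $\theta+1/N$ (Theorem 5.1).
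3. Suppose that there are only two distinct eigenvalues on the support, as is always the case for a support of size two. Then $-\log R$ is of order $\sqrt\theta$ for most small $\theta$ and most nearby initial points outside the constraint ellipsoid (Theorem 5.2).

Thus, in this regime, the irregularity is not the cause of the slow convergence. It speeds up an algorithm that is slow because of its scaling.

No rate is given in [21]. For related SQP methods, Bai and Mei [4] obtain a local linear rate with a prescribed step size, and Zhang, Pong and Xu [20] derive rates from Kurdyka–Łojasiewicz exponents. Goyens and Feppon [9] study a backtracking search on an exact penalty function. We know of no earlier determination of the worst or the typical factor for the exact search considered here.

The closest ideas come from unconstrained optimization. Akaike [2] analyzed steepest descent through a normalized iteration, and chaotic step sizes in faster gradient methods are discussed in [6, 14]. He, Gao, Jiang, Udell and Zhang [10] construct worst-case trajectories of the Polyak step size that have constant steps, and prove them unstable. Here we also determine, in the setting of result 3, the rate that replaces the worst one. Inverse step sizes with an arcsine distribution are known to accelerate gradient methods when they are prescribed [3, 15]. In our setting, that distribution is invariant under the limiting dynamics of the line search itself, which is a generalized Boole transformation [1, 12]. We also borrow two ideas from one-dimensional dynamics: a flat piece creates stable cycles [8], and bounded distortion can be transferred to the parameter [17].

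The paper is organized as follows. Section 2 recalls the algorithm and derives a local model. The worst-case factor is found in Section 3. Section 4 studies the map that governs the step sizes, and Section 5 draws the consequences for the algorithm. Conclusions are given in the last section.

*Notation:* $\|x\|^2=x^TBx$, and projections are $B$-orthogonal. The letters $c,C$ denote positive constants that may change from line to line, and $F\asymp G$ means $cG\le F\le CG$. Constants may depend on $\theta$ in Sections 2, 3 and 4.1. From Section 4.2 on they do not, unless $\theta$ is explicitly fixed.

## 2 The SQP Method near a Local Minimizer

### 2.1 The algorithm

Put $v(x)=\frac12x^TBx-1$. The algorithm of [21] is applied to

$$\min\ \tfrac12x^TAx\quad\text{s.t.}\quad v(x)=0,\quad x\ge0, \tag{2.1}$$

and uses the penalty function $P_\sigma(x)=\frac12x^TAx+\sigma|v(x)|$. We fix $\sigma>\rho$, where $\rho$ is the spectral radius of $B^{-1}A$. For $M=\theta B$, one iteration from a nonzero $x\ge0$ is as follows.

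**Step 1.** Find the solution $d$ of

$$\min\ \tfrac\theta2d^TBd+x^TAd\quad\text{s.t.}\quad x^TBd=-v(x),\quad x+d\ge0. \tag{2.2}$$

**Step 2.** Stop if $d=0$. Otherwise let $\alpha$ minimize $P_\sigma(x+\alpha d)$ on $[0,1]$, and set $x^+=x+\alpha d$.

By [21, Theorem 2.1], problem (2.2) has a unique solution. Moreover, the derivative of $P_\sigma$ along $d$ is nonpositive if $\sigma\ge|\lambda|$, where $\lambda$ is the multiplier of the equality constraint in (2.2).

**Assumption 2.1.** The pair $(\bar\lambda,\bar x)$ solves (1.1), $v(\bar x)=0$, and $\bar z=(A-\bar\lambda B)\bar x$ satisfies $\bar x+\bar z>0$. The support $J$ of $\bar x$ has at least two elements. The smallest eigenvalue of $(A_{JJ},B_{JJ})$ is $\bar\lambda$, and it is simple.

Apart from $|J|\ge2$, these are strict complementarity and the second-order sufficient condition for (2.1). They are assumed throughout.

Write the distinct eigenvalues of $(A_{JJ},B_{JJ})$ as $\bar\lambda<\bar\lambda+\gamma_1<\dots<\bar\lambda+\gamma_m$. Let $V_i$ be the eigenspace of $\bar\lambda+\gamma_i$, embedded in $\mathbb R^n$ by adding zero components. Set

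$$\gamma=\gamma_m,\qquad s=\sigma+\bar\lambda>0,\qquad \mu_i=\gamma_i/\theta,\qquad \mu=\mu_m,\qquad S=s/\theta .$$

### 2.2 The local model

For $x\ge0$ with $v(x)\ge0$, let $\xi_i$ be the projection of $x$ onto $V_i$. The *state* of $x$ is $y(x)=(p_1,\dots,p_m,\zeta)\ge0$, where

$$p_i=\theta\mu_i^2\|\xi_i\|^2,\qquad \zeta=s\,v(x)+\bar z^Tx .$$

Write $p=\sum_ip_i$ and $|y|=p+\zeta$. Define the model step size $\hat\alpha=\hat\alpha(y)$ and the model map $T:y\mapsto y^+$ by

$$\frac1{\hat\alpha}=\max\Big\{1,\frac{\sum_i(\mu_i+S)p_i}{|y|}\Big\},\qquad p_i^+=(1-\hat\alpha\mu_i)^2p_i,\qquad \zeta^+=(1-\hat\alpha)\zeta+\tfrac12\hat\alpha^2Sp. \tag{2.3}$$

The map $T$ is positively homogeneous and Lipschitz.

**Lemma 2.2.** *For every $x\ge0$ close enough to $\bar x$, we have $v(x^+)\ge0$ and $\|x^+-\bar x\|\le C\|x-\bar x\|$. If also $v(x)\ge0$ and $x\ne\bar x$, then $y=y(x)$ satisfies*

$$c\sqrt p\le\|x-\bar x\|\le C\sqrt{|y|},\qquad \alpha=\hat\alpha(y)+O(|y|^{1/2}),\qquad y(x^+)=T(y)+O(|y|^{3/2}).$$

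*Proof.* Consider the following linear system in $(d,\lambda)$:

$$d_{J^c}=-x_{J^c},\qquad(\theta Bd+Ax-\lambda Bx)_J=0,\qquad x^TBd=-v(x). \tag{2.4}$$

At $\bar x$ it is nonsingular, with solution $(0,\bar\lambda)$. Near $\bar x$ its solution is therefore analytic in $x$. By strict complementarity, this solution satisfies all Karush–Kuhn–Tucker conditions of (2.2). With $h=x-\bar x$, both $d$ and $\lambda-\bar\lambda$ are $O(\|h\|)$. Also,

$$v(x+\alpha d)=(1-\alpha)v(x)+\tfrac12\alpha^2\|d\|^2. \tag{2.5}$$

If $v(x)<0$, then (2.5) has one positive root, which is less than 1. Up to this root, $P_\sigma(x+\alpha d)$ is strictly concave because $\sigma>\rho$. Its initial slope is nonpositive because $|\bar\lambda|\le\rho<\sigma$. Hence the step size is at least this root, and $v(x^+)\ge0$.

Now let $v(x)\ge0$. Then (2.5) is nonnegative on $[0,1]$, so the line search minimizes $\frac12(x+\alpha d)^T(A+\sigma B)(x+\alpha d)$.

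A vector $h$ is determined by $h_{J^c}$, $\bar x^TBh$ and its projections onto the $V_i$. Here $h_{J^c}=O(\zeta)$ and $\bar x^TBh=v(x)-\frac12\|h\|^2$. It follows that $\|h\|=O(\sqrt p+\zeta)$, and then that

$$h=\sum_i\xi_i+O(|y|).$$

The bound $c\sqrt p\le\|h\|$ holds because $\xi_i$ is also the projection of $h$.

Multiplying the middle equation of (2.4) by vectors of $V_i$ shows that the projection of $d$ onto $V_i$ is $-\mu_i\xi_i+O(|y|)$. Both $d_{J^c}$ and $\bar x^TBd=-v(x)-h^TBd$ are $O(|y|)$. Hence

$$d=-\sum_i\mu_i\xi_i+O(|y|). \tag{2.6}$$

Using $\bar z^Td=-\bar z^Tx$, we obtain

$$\begin{aligned}-x^T(A+\sigma B)d&=\zeta-h^T(A-\bar\lambda B)d=|y|+O(|y|^{3/2}),\\ d^T(A+\sigma B)d&=\sum_i(\mu_i+S)p_i+O(|y|^{3/2}).\end{aligned} \tag{2.7}$$

The step size is the quotient of these two quantities, truncated at 1. This gives the estimate for $\alpha$. Finally, (2.5) gives $\zeta(x^+)=(1-\alpha)\zeta+\frac12\alpha^2s\|d\|^2$, and the estimate for $y(x^+)$ follows from (2.6). □

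## 3 Worst-Case Convergence of the SQP Algorithm

In this section we assume

$$\theta\le\frac{\gamma_1\gamma}{2(\gamma+s)},\qquad\text{that is,}\qquad\mu_1\ge2+\frac{2s}\gamma. \tag{3.1}$$

Let $\kappa\in(\frac12,1)$ solve

$$2\gamma(1-\kappa)\frac{\mu-\kappa}{2\mu-\kappa}=s(2\kappa-1). \tag{3.2}$$

On this interval the left side decreases to zero and the right side increases from zero, so $\kappa$ exists and is unique. Define

$$r=1-\frac{\kappa\theta}{\gamma}\in(\tfrac12,1),\qquad \alpha_*=\frac{1+r}\mu<1,\qquad \tau=\alpha_*S,\qquad c_*=1+\frac{1-\kappa+\tau/2}{r}.$$

Equation (3.2) is equivalent to

$$(r+\tau)(1-\kappa)=\tau/2. \tag{3.3}$$

The next lemma plays the part of the Kantorovich inequality.

**Lemma 3.1.** *Let (3.1) hold, and put $L(y)=\zeta+c_*\sum_ip_i/(2\mu_i)$. There is $c_0>0$ such that all nonzero $y\ge0$ satisfy*

$$L(T(y))\le r^2\exp\big(-2c_0(\hat\alpha(y)-\alpha_*)^2\big)L(y).$$

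*Proof.* Write $\alpha=\hat\alpha(y)$ and $\Delta=1-r^2=\kappa\alpha_*$. The number $\omega=|y|-\alpha\sum_i(\mu_i+S)p_i$ is nonnegative, and it vanishes if $\alpha<1$. Eliminating $\zeta$ gives

$$L(T(y))-r^2L(y)=\sum_ip_iH(\alpha,\mu_i)-r^2\omega, \tag{3.4}$$

where

$$H(\alpha,u)=c_*\frac{(1-\alpha u)^2-r^2}{2u}+\frac{\alpha^2S}2+(\Delta-\alpha)\big(\alpha(u+S)-1\big).$$

Since $r>\frac12$ and $\tau=(1+r)s/\gamma$, we have $c_*<2+3s/(2\gamma)<\mu_1$. By (3.3),

$$\begin{aligned}H(\alpha_*,\mu)&=\alpha_*\big[\tau/2-(1-\kappa)(r+\tau)\big]=0,\\ \partial_\alpha H(\alpha_*,\mu)&=(c_*-1)r-(1-\kappa)(1+r+\tau)=0.\end{aligned}$$

The function $H$ is quadratic in $\alpha$, and $H(0,\mu)=\Delta(c_*/(2\mu)-1)<0$. Therefore $H(\alpha,\mu)=-K(\alpha-\alpha_*)^2$ with $K>0$.

Next, $H(\alpha,u)-c_*\Delta/(2u)$ is affine in $u$. Its value at $u=0$ is

$$H_0(\alpha)=-\Delta+\alpha(1-c_*+\kappa\tau)-\tfrac12\alpha^2S.$$

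By (3.3), $\kappa\tau=r(1-\kappa)+\tau/2<c_*-1$, so $H_0(\alpha)\le-\Delta$. For $\mu_1\le u\le\mu$, interpolation now gives

$$H(\alpha,u)=\frac u\mu H(\alpha,\mu)+\Big(1-\frac u\mu\Big)\Big[H_0(\alpha)+\frac{c_*\Delta}2\Big(\frac1u+\frac1\mu\Big)\Big]\le-\frac{\mu_1}\mu K(\alpha-\alpha_*)^2.$$

Thus (3.4) is at most $-c(\alpha-\alpha_*)^2(p+\omega)$. Since $L(y)\le|y|\le(\mu+S)p+\omega$, the lemma follows. □

**Theorem 3.2.** *Let Assumption 2.1 and (3.1) hold.*

(i) *The algorithm converges to $\bar x$ from every $x_0\ge0$ close enough to $\bar x$.*

(ii) *Every infinite sequence of iterates converging to $\bar x$ satisfies*

$$R\le r\exp\Big(-c_0\liminf_{k\to\infty}\frac1k\sum_{j<k}(\alpha_j-\alpha_*)^2\Big).$$

(iii) *There are initial points arbitrarily close to $\bar x$ for which $\alpha_k\to\alpha_*$ and $R=r$.*

*Proof.* Near $\bar x$, one step yields $v\ge0$. From then on, Lemmas 2.2 and 3.1 show that $L_k=L(y(x_k))$ satisfies

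$$L_{k+1}\le r^2\exp\big(-2c_0(\alpha_k-\alpha_*)^2+O(L_k^{1/2})\big)L_k .$$

Together with $\|x_k-\bar x\|\le C\sqrt{L_k}$, this proves (i) and (ii).

For (iii), take $u\in V_m$ with $\|u\|=1$. By (2.4), the plane spanned by $\bar x$ and $u$ is locally invariant. Parametrize its points by

$$x=\xi u+\sqrt{1+v-\xi^2/2}\;\bar x,\qquad v=q\theta\mu^2\xi^2/s,$$

so that $q=\zeta/p$. For $q_*=r+\tau$, formula (2.3) gives $\hat\alpha=\alpha_*$, and (3.3) gives $T(y)=r^2y$.

The two quantities in (2.7) are analytic in $(\xi,q)$ and divisible by $\xi^2$, with positive quotients at $(0,q_*)$. So the step size is analytic near that point. Likewise $\xi^+/\xi$ and $v(x^+)/\xi^2$ are analytic, and the former equals $-r$ at $(0,q_*)$. Hence $(\xi,q)\mapsto(\xi^+,q^+)$ extends analytically and fixes $(0,q_*)$. Its Jacobian there is triangular, and the diagonal entry for $\xi$ is $-r$.

If the other eigenvalue has modulus less than 1, the fixed point attracts a neighborhood. Otherwise we use the stable manifold theorem, in the form that allows eigenvalues of modulus 1 [19, Theorem III.7]. It gives a curve of points converging to the fixed point, tangent to the eigenvector for $-r$ and hence transversal to $\xi=0$. In both cases some orbit with $\xi_0\ne0$ converges to $(0,q_*)$. Along it, $\alpha_k\to\alpha_*$ and $\xi_{k+1}/\xi_k\to-r$. □

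Once (3.1) holds, the worst factor $r$ does not involve $\gamma_1,\dots,\gamma_{m-1}$. It always lies between $1-\theta/\gamma$ and $1-\theta/(2\gamma)$.

## 4 The Step Size Map

### 4.1 Periodic step sizes

Put

$$\varepsilon=\frac\theta\gamma<1,\qquad a=\frac s{\gamma+s},\qquad b=1-a .$$

The states with $p_1=\dots=p_{m-1}=0$ are invariant under $T$. Up to scaling, such a state is determined by $w=p/(b|y|)\in[0,1/b]$, and $\hat\alpha=\min\{1,\varepsilon/w\}$.

For $w\ge\varepsilon$, substitute $p=bw$, $\zeta=1-bw$ and $S=a/(b\varepsilon)$ in (2.3). This gives $p^+=b(w-1)^2/w$ and $|y^+|=D(w)/w$, where

$$D(w)=(1-2b+\varepsilon b)w+b-\varepsilon(1-a/2).$$

For $0<w\le\varepsilon$ the step size is 1, and $T(y)$ does not depend on $\zeta$. Therefore, for all $w>0$,

$$w^+=f(\max\{w,\varepsilon\}),\qquad f(w)=\frac{(w-1)^2}{D(w)}. \tag{4.1}$$

In particular, every unit step leads to the same point $f(\varepsilon)$.

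Let $w_0=\varepsilon$ and $w_{k+1}=f(w_k)$. Call $\varepsilon$, or $\theta$, *regular* if there is a first $N\ge1$ with $w_N\le\varepsilon$, and $0<w_N<\varepsilon$. In that case $w_1,\dots,w_N$ is a cycle of (4.1) containing exactly one unit step. None of its points equals 1, since $f(1)=0$. Define

$$\Gamma_i=\prod_{k=0}^{N-1}\Big(1-\frac{\gamma_i}{\gamma w_k}\Big)^2,\qquad \Gamma=\Gamma_m>0,\qquad R(\theta)=\Gamma^{1/(2N)}. \tag{4.2}$$

Let $y_*$ be the state with $p_1=\dots=p_{m-1}=0$, $w=w_1$ and $|y_*|=1$.

**Lemma 4.1.** *Let $\theta$ be regular, with $\Gamma<1$ and $\Gamma_i<\Gamma$ for all $i<m$. Suppose that $x_0\ge0$, $v(x_0)\ge0$, $x_0\neq\bar x$, and that $x_0$ and $y(x_0)/|y(x_0)|$ are close enough to $\bar x$ and $y_*$, respectively. Then the step sizes are asymptotically $N$-periodic and $\|x_k-\bar x\|^{1/k}\to R(\theta)$. These initial points include an open subset of $\mathbb R^n$ with $\bar x$ in its closure.*

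*Proof.* Use the coordinates $p_m$, $q=\zeta/p_m$ and $\chi=(p_i/p_m)_{i<m}$, and write $|\chi|=\sum_i\chi_i$. Let $q_1$ be the value of $q$ at $y_*$. A prime denotes the value after $N$ steps.

If $\chi=0$ and $q$ is near $q_1$, the last model step is a unit step, so $q'=q_1$. Near $y_*$, the map $T^N$ is Lipschitz and multiplies $p_i$ by a factor close to $\Gamma_i$. By Lemma 2.2, there is thus $\beta<1$ such that the algorithm itself satisfies

$$p_m'\le\beta p_m,\qquad |\chi'|\le\beta|\chi|+C\sqrt{p_m},\qquad |q'-q_1|\le C|\chi|+C\sqrt{p_m}.$$

The region $|\chi|\le\eta_1$, $|q-q_1|\le2C\eta_1$, $0<p_m\le\eta_2$ is invariant if first $\eta_1$ and then $\eta_2$ are chosen small. In this region $p_m\to0$, hence $\chi\to0$ and $q\to q_1$.

The step sizes therefore approach those of the cycle, and $p_m'/p_m\to\Gamma$. Along the orbit $\|x_k-\bar x\|^2\asymp p_m$, which gives the rate. The last assertion holds because $(\xi_1,\dots,\xi_m,v,x_{J^c})$ are local coordinates at $\bar x$. □

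For example, take

$$A=\begin{bmatrix}0&-35\\-35&0\end{bmatrix},\qquad B=M=I,\qquad\sigma=105,\qquad \bar x=(1,1)^T .$$

Then $\varepsilon=1/70$ and $a=\frac12$. The points $w_1,\dots,w_5$ are approximately $1.985,\ 1.929,\ 1.714,\ 1.018,\ 0.0006$. So $N=5$, and the attracting cycle has factor about $0.65$. The worst-case factor is about $0.99$.

### 4.2 Expansion

From now on $\varepsilon$ is small, while $a$ and the $\gamma_i$ are fixed. Then $D\asymp1$ on a neighborhood of $[0,1/b]$. The fixed points of $f$ solve

$$b(2-\varepsilon)w^2-\big(2+b-\tfrac12\varepsilon(1+b)\big)w+1=0 .$$

They are analytic in $\varepsilon$, and equal $\frac12+O(\varepsilon)$ and

$$w_+=\frac1b+\frac{a\varepsilon}{2b(1+a)}+O(\varepsilon^2).$$

Factoring $(w-1)^2-w_+D(w)$ gives

$$w_+-f(w)=\frac{(w_+-w)(w-w_-)}{D(w)},\qquad w_-=\frac1{w_+}-D(0)=\frac\varepsilon{1+a}+O(\varepsilon^2). \tag{4.3}$$

Also $f'(w)=(w-1)(D(w)+D(1))/D(w)^2$. Thus $f$ maps each of $[w_-,1]$ and $[1,w_+]$ monotonically onto $[0,w_+]$. Write $w=w_+\sin^2\varphi$ with $0\le\varphi\le\pi/2$. In this coordinate, $f$ satisfies

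$$\tan\varphi^+=\frac{|w-1|}{\sqrt{(w_+-w)(w-w_-)}},\qquad \Big|\frac{d\varphi^+}{d\varphi}\Big|=\Big(1+\frac{D(1)}{D(w)}\Big)\sqrt{\frac w{w-w_-}}\ \ge\Lambda, \tag{4.4}$$

with $\Lambda>1$ independent of $\varepsilon$.

Between unit steps, therefore, nearby orbits separate exponentially. For $\varepsilon=0$, (4.4) reads $\tan\varphi^+=|a\tan\varphi-b\cot\varphi|$. Up to sign this is a generalized Boole transformation. It preserves the Cauchy law [12], which corresponds to the arcsine law for $w$.

Identity (4.3) also gives

$$\Big(1-\frac1w\Big)^2=\frac{f(w)}w\cdot\frac{w_+-w}{w_+-f(w)}\cdot\Big(1-\frac{w_-}w\Big).$$

For regular $\varepsilon$, the product defining $\Gamma$ therefore telescopes:

$$\Gamma=\frac{w_N}\varepsilon\cdot\frac{w_+-\varepsilon}{w_+-w_N}\prod_{k=0}^{N-1}\Big(1-\frac{w_-}{w_k}\Big).$$

Here $w_k\ge\varepsilon$ for $k<N$, and $w_-/\varepsilon\to1/(1+a)<1$. It follows that

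$$-\log\Gamma\asymp Z+\log\frac\varepsilon{w_N},\qquad Z=\sum_{k=0}^{N-1}\frac\varepsilon{w_k}\ge1. \tag{4.5}$$

In particular, each period reduces the error by at least a fixed factor.

### 4.3 Dependence on the parameter

Let $\varphi_c$ be the angle of $w=1$. For $0\le w\le1$ we use the coordinate $X=\varphi/\varphi_c\in[0,1]$, so that $w\asymp X^2$.

The *digit* of $w\in(w_-,1]$ is the least $i\ge0$ with $f^{i+1}(w)\le1$, and $f^{i+1}(w)$ is its *return*. Points of $[0,w_-]$ have digit $\infty$. Let $g_i(\cdot,\varepsilon):[0,1]\to[0,1]$ be the inverse of the return map on digit $i$, written in the coordinate $X$. The intervals $g_i([0,1],\varepsilon)$ are adjacent and move to the left as $i$ grows. We ignore their endpoints in statements about measure.

In this subsection a prime denotes $\partial_X$, and a dot denotes $\varepsilon\partial_\varepsilon$.

**Lemma 4.2.** *For every large integer $\nu$ there is a smooth decreasing function $e_\nu$ on $[0,1]$ with the following properties.*

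(i) *We have $e_\nu\asymp a^{2\nu}$, $|(\log e_\nu)'|\asymp1$ and $e_\nu(1)=e_{\nu+1}(0)$. For $\varepsilon=e_\nu(X)$, the point $w=\varepsilon$ has coordinate $g_\nu(X,\varepsilon)$.*

(ii) *For $\varepsilon\in E_\nu:=e_\nu([0,1])$ and $0\le i\le\nu$,*

$$|g_i'|\le\Lambda^{-1},\qquad g_i\asymp|g_i'|\asymp a^i,\qquad|\dot g_i|\le C\sqrt\varepsilon,\qquad |g_i''|+|\dot g_i'|\le C|g_i'|.$$

*Proof.* Put $t=\pi/2-\varphi$. By (4.4), the inverse of the right branch is a function $t=\psi(t^+,\varepsilon)$ that is smooth on $[0,\pi/2]$, up to and including $\varepsilon=0$. It fixes 0 and satisfies $c\le\partial_t\psi\le\Lambda^{-1}$. Its slope at 0 is $a_\varepsilon=a+O(\varepsilon)$.

On the left branch use the variable $\ell=\sqrt{w-w_-}$. Then

$$\tan t^+=\frac{\ell\sqrt{w_+-w}}{1-w},\qquad \frac{dt^+}{d\ell}=\frac{1+D(1)/D(w)}{\sqrt{w_+-w}}\asymp1 .$$

So $\ell=\psi_0(t^+,\varepsilon)$, where $\psi_0$ is smooth up to $\varepsilon=0$, vanishes at $t^+=0$, and has positive slope.

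Let $t_0=\pi/2-\varphi_cX$ and $t_{j+1}=\psi(t_j,\varepsilon)$. The value of $\ell$ at $g_i(X,\varepsilon)$ is $\ell_i=\psi_0(t_i,\varepsilon)$. Contraction gives $t_j+|t_j'|\le C\Lambda^{-j}$ and $|\partial_\varepsilon t_j|\le C$. The logarithms of $t_{j+1}/t_j$ and $t_{j+1}'/t_j'$ are smooth functions of $(t_j,\varepsilon)$, and both equal $\log a_\varepsilon+O(t_j)$. Summing them and their derivatives over $j<i$ yields

$$\ell_i\asymp-\ell_i'\asymp a_\varepsilon^i,\qquad|\ell_i''|\le Ca_\varepsilon^i,\qquad|\partial_\varepsilon\log\ell_i|+\big|\partial_\varepsilon\log|\ell_i'|\big|\le C(i+1). \tag{4.6}$$

Now let $0<\varepsilon\le a^\nu$ and $i\le\nu$. Then $\varepsilon(i+1)$ is small and $a_\varepsilon^i\asymp a^i$. Consider

$$\log(\varepsilon-w_-)-2\log\ell_\nu(X,\varepsilon).$$

Its derivative in $\log\varepsilon$ lies in $[\frac12,2]$, and its derivative in $X$ is $\asymp1$. It tends to $-\infty$ as $\varepsilon\to0$ and is positive at $\varepsilon=a^\nu$. Its unique zero defines $e_\nu(X)$. Assertion (i) follows, using $\ell_\nu(1,\varepsilon)=\ell_{\nu+1}(0,\varepsilon)$.

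For (ii), put $w=w_-+\ell_i^2$. Then $w\asymp a^{2i}\ge c\varepsilon$ and $\dot w=O(\varepsilon)$. Moreover,

$$g_i=\frac1{\varphi_c}\arcsin\sqrt{\frac w{w_+}},\qquad g_i'=\frac{\ell_i\ell_i'}{\varphi_c\sqrt{w(w_+-w)}} .$$

The first bound in (ii) comes from (4.4). The others follow from these formulas and (4.6). □

For $\varepsilon\in E_\nu$, the return of $w_0=\varepsilon$ has coordinate $X_1=e_\nu^{-1}(\varepsilon)$. Let $i_j$ be the digit of $X_j$. As long as $i_j\le\nu$, let $X_{j+1}$ be the return of $X_j$ under $f$.

**Lemma 4.3.** *Let $\nu$ be large and let $\varepsilon$ be uniformly distributed on $E_\nu$. Fix any word $i_1,\dots,i_{j-1}\in\{0,\dots,\nu\}$. The parameters with these digits form, up to endpoints, an interval that $X_j$ maps diffeomorphically onto $[0,1]$. Conditionally on the word, $X_j$ has density $\asymp1$, and*

$$\mathbb P(i_j=i)\asymp a^i\quad(0\le i\le\nu),\qquad\mathbb P(i_j>\nu)\asymp a^\nu .$$

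*The constants do not depend on $\nu$, $j$ or the word. The same estimates hold if $\varepsilon\in E_\nu$ is fixed and $X_1$ is uniformly distributed on $[0,1]$.*

*Proof.* Fix $\Lambda_1\in(1,\Lambda)$. Suppose inductively that the interval is parametrized by $\varepsilon=e(X_j)$, with $X_j\in[0,1]$ and $|(\log e)'|\le C\Lambda_1^{1-j}$. This holds for $j=1$ by Lemma 4.2.

The point $X_j$ has digit $i\le\nu$ and return $Y$ exactly when

$$X_j=g_i(Y,e(X_j)).$$

As a function of $X_j$, the right side maps $[0,1]$ into itself and has derivative $O(\sqrt\varepsilon)$. Hence there is a unique solution $X_j=G(Y)$, and

$$G'=\frac{g_i'}{1-\dot g_i\,(\log e)'}=g_i'\,\big(1+O(\sqrt\varepsilon\,\Lambda_1^{-j})\big). \tag{4.7}$$

For large $\nu$ we get $0<|G'|\le\Lambda_1^{-1}$, which continues the induction.

Now take two parameters $\varepsilon,\tilde\varepsilon$ with the same first $j-1$ digits. Then $|X_l-\tilde X_l|\le\Lambda_1^{l-j}$ for $l\le j$, and $|\log(\varepsilon/\tilde\varepsilon)|\le C\Lambda_1^{-j}$. By (4.7) and Lemma 4.2, the two values of $\log|d\varepsilon/dX_j|$ differ by at most

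$$C+C\sum_{l\le j}\big(\Lambda_1^{l-j}+\Lambda_1^{-j}+\Lambda_1^{-l}\big),$$

which is bounded. This proves the density bound.

Digit $i$ occupies the interval $G([0,1])$, of length $\asymp a^i$. Since $g_\nu\asymp a^\nu$, the event $i_j>\nu$ contains $\{X_j<ca^\nu\}$ and is contained in $\{X_j\le Ca^\nu\}$. This gives the probabilities. For fixed $\varepsilon$, apply the same argument to $dX_1/dX_j$, with $e$ constant. □

## 5 Erratic Convergence of the SQP Algorithm

### 5.1 Attracting cycles in any dimension

**Theorem 5.1.** *Let Assumption 2.1 hold. There are $C,\theta_0>0$ with the following property. For every $\theta_1\in(0,\theta_0)$ and every integer $N\ge C\log(1/\theta_1)$, there is a nonempty open interval of values $\theta\in(\theta_1/C,\theta_1)$ for which an open set of initial points, with $\bar x$ in its closure, gives asymptotically $N$-periodic step sizes and*

$$C^{-1}\Big(\theta+\frac1N\Big)\le-\log R\le C\Big(\theta+\frac1N\Big).$$

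*Proof.* By Lemma 4.2, the interval $(\theta_1/C,\theta_1)$ contains some $\gamma E_\nu$, with $\nu\asymp\log(1/\theta_1)$. Put $j=N-\nu-1$. Choose $c_1>0$ so small that $X<2c_1a^\nu$ implies $w<\varepsilon$. By Lemma 4.3, there is an open interval of parameters with

$$i_1=\dots=i_j=0,\qquad c_1a^\nu<X_{j+1}<2c_1a^\nu .$$

These parameters are regular with period $N$. They satisfy $w_k\asymp1$ for $1\le k<N$, and $w_N\asymp\varepsilon$. By (4.5), $-\log\Gamma\asymp1+\varepsilon N$, which gives the stated order for $-\log R(\theta)$.

It remains to check that $\Gamma_i<\Gamma$ for $i<m$. We have

$$\frac{\Gamma_i}\Gamma=\prod_{k=0}^{N-1}\Big(\frac{w_k-\gamma_i/\gamma}{w_k-1}\Big)^2 .$$

Since $(w_k-1)^2=D(w_k)w_{k+1}$, the last factor is at most $C/\varepsilon$ and all the others are at most $C$.

For $l\le j$, the point $X_l$ is obtained from $X_{j+1}$ by $j+1-l$ applications of $g_0$. It is therefore within $\Lambda^{l-j-1}$ of the fixed point of $g_0$, which corresponds to $w=\frac12+O(\varepsilon)$. At $w=\frac12$ the factor equals $(1-2\gamma_i/\gamma)^2<1$. Hence all but a bounded number of the last $j$ factors are at most a fixed $\beta<1$, and

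$$\Gamma_i/\Gamma\le C^\nu\varepsilon^{-1}\beta^j .$$

This is less than 1 once $N$ exceeds a sufficiently large multiple of $\log(1/\theta_1)$. Lemma 4.1 completes the proof. □

As $N$ runs from $C\log(1/\theta_1)$ to $1/\theta_1$, every order of $1-R$ between $1/\log(1/\theta)$ and $\theta$ occurs on an open set of initial points.

### 5.2 The square root law

We now determine which of these orders is typical when $m=1$. By Lemma 2.2, iterates near $\bar x$ satisfy $v\ge0$ after one step. We take initial points in

$$\Omega_\eta=\{x\ge0:\ v(x)\ge0,\ \|x-\bar x\|<\eta\}.$$

**Theorem 5.2.** *Let Assumption 2.1 hold, and suppose that $(A_{JJ},B_{JJ})$ has exactly two distinct eigenvalues. There are $C,\theta_0>0$ such that the following statements hold.*

(i) *Almost every $\theta\in(0,\theta_0)$ is regular. For each such $\theta$, the proportion by volume of points $x_0\in\Omega_\eta$ for which the step sizes are asymptotically periodic and $\|x_k-\bar x\|^{1/k}\to R(\theta)$ tends to 1 as $\eta\to0$.*

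(ii) *If $\theta$ is uniformly distributed on $(0,\theta_1)$, with $\theta_1\le\theta_0$, then for every $t\ge1$,*

$$\mathbb P\Big(\frac{\sqrt\theta}t\le-\log R(\theta)\le t\sqrt\theta\Big)\ge1-\frac C{\sqrt t}.$$

(iii) *For every $t\ge1$,*

$$\liminf_{\theta_1\to0}\ \mathbb P\big(-\log R(\theta)>t\sqrt\theta\big)\ge\frac1{Ct}.$$

*In particular, $-\log R(\theta)/\sqrt\theta$ does not converge in probability to a constant.*

*Proof.* The intervals $E_\nu$ are adjacent, and their lengths and endpoints are all $\asymp a^{2\nu}$. It is therefore enough to work with $\varepsilon$ uniform on $E_\nu$, where $a^\nu\asymp\sqrt\theta$.

Let $j_-$ be the first $j$ with $i_j\ge\nu$, and let $j_+$ be the first $j$ with $i_j>\nu$. Lemma 4.3 gives

$$\mathbb P(j_-\le j)\le Cja^\nu,\qquad\mathbb P(j_+>j)\le(1-ca^\nu)^j,\qquad\mathbb E j_+\le Ca^{-\nu}. \tag{5.1}$$

The point $w=\varepsilon$ has digit $\nu$. Points with smaller digits lie above it, and points with larger digits lie below it. So, almost surely, $N$ is finite and $w_N$ has coordinate $X_j$ for some $j_-\le j\le j_+$. In particular $N\ge j_-$.

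Each $w_k$ with $k\ge1$ is a rational function of $\varepsilon$ that equals $1/b$ at $\varepsilon=0$. Hence $w_k\in\{0,\varepsilon\}$ for only finitely many $\varepsilon$. This shows that almost every parameter is regular.

(i) Fix a regular $\varepsilon$. By the last statement of Lemma 4.3, the orbit of almost every $w\in(0,1]$ reaches $[0,\varepsilon]$. The same is true for $w\in(1,1/b]$, since the right branch carries such points diffeomorphically into $[0,1]$ in finitely many steps. The preimages of $0$ and $\varepsilon$ are countable. Thus, for almost every $w$, the model orbit enters $(0,\varepsilon)$ with $p>0$ and then reaches the ray of $y_*$.

Write $x_0=\bar x+\eta h$. As $\eta\to0$, the indicator of the rescaled set $\Omega_\eta$ converges almost everywhere to that of

$$\{h:\ \|h\|<1,\ h_{J^c}>0,\ \bar x^TBh>0\},$$

which has positive volume. For fixed $h$ in this set, $\zeta\asymp\eta$ and $p=O(\eta^2)$. By (2.7), the first step is a unit step for small $\eta$.

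Let $F$ be the derivative of $d(x)$ at $\bar x$, and let $\Pi$ be the projection onto $V_1$. Wherever the denominator below is nonzero, the ratio $\zeta/p$ at $x_1$ tends to

$$Q(h)=\frac{s\|Fh\|^2}{2\theta\mu^2\|\Pi(h+Fh)\|^2}.$$

By (2.6), $Fh=-\mu h$ on $V_1$, so the denominator is not identically zero. By (2.4), $F\bar x=-\bar x$, so at $h=\bar x$ the denominator vanishes and the numerator does not. Hence $Q$ is a nonconstant rational function. Its gradient is nonzero almost everywhere, so preimages of null sets under $Q$ are null.

For almost every $h$, therefore, the model orbit of $w=1/(b(1+Q(h)))$ reaches the ray of $y_*$ in finitely many steps. By Lemma 2.2, for all small $\eta$ the corresponding true iterate satisfies the closeness conditions of Lemma 4.1. That lemma applies because $m=1$ and $\Gamma<1$ by (4.5). Dominated convergence proves (i).

(ii) For any function $\Phi\ge0$ of the digit, Lemma 4.3 and (5.1) give

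$$\mathbb E\sum_{j<j_+}\Phi(i_j)\le Ca^{-\nu}\sum_{i=0}^\nu a^i\Phi(i).$$

A return with digit $i$ takes $i+1$ steps and contributes at most $Ca^{2\nu}(a^{-2i}+i)$ to $Z$. The return of $w_0$ takes $\nu+1$ steps and contributes at most $1+\nu\varepsilon$. Consequently,

$$\mathbb EN\le Ca^{-\nu},\qquad\mathbb EZ\le C .$$

For $0<u<1$, the density bound gives

$$\mathbb P(w_N<u\varepsilon)\le\sum_{j\ge1}\mathbb P(j_+\ge j)\,C\sqrt u\,a^\nu\le C\sqrt u .$$

Thus $\mathbb E\log(\varepsilon/w_N)\le C$. By (4.5), we have $-\log\Gamma\ge c$ and $\mathbb E(-\log\Gamma)\le C$.

Since $-\log R(\theta)=-\log\Gamma/(2N)$, Markov's inequality and (5.1) yield

$$\mathbb P\big(-\log R(\theta)<\sqrt\theta/t\big)\le\mathbb P(N>cta^{-\nu})\le C/t$$

and

$$\mathbb P\big(-\log R(\theta)>t\sqrt\theta\big)\le\mathbb P(-\log\Gamma>\sqrt t)+\mathbb P\big(j_-\le Ca^{-\nu}/\sqrt t\big)\le C/\sqrt t .$$

(iii) Let $l=\lfloor ua^{-\nu}\rfloor$, where $u>0$ is small. For $j\le l$, let $\mathcal H_j$ be the event that $i_1,\dots,i_{j-1}<\nu$ and $\sum_{k<j}(i_k+1)\le C_1l$. By (5.1), Lemma 4.3 and Markov's inequality,

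$$\mathbb P(\mathcal H_j)\ge1-Cu-C/C_1\ge\tfrac12$$

for a suitable constant $C_1$.

The $l$ events $\mathcal H_j\cap\{i_j>\nu\}$ are disjoint, and each has probability at least $ca^\nu$. For large $\nu$, their union has probability at least $cu$. On this union,

$$N\le\nu+1+C_1l\le Cua^{-\nu},$$

and so $-\log R(\theta)\ge c\sqrt\theta/u$. Taking $u$ to be a small constant multiple of $1/t$ proves (iii). □

## 6 Conclusions

This paper studied the SQP algorithm of [21] with a small matrix $M=\theta B$ near a nondegenerate local minimizer. The worst convergence factor is $1-\kappa\theta/\gamma$. It is attained with convergent step sizes, and oscillation in mean square strictly improves it. In every dimension, suitable values of $\theta$ produce attracting cycles that are much faster. With two distinct eigenvalues on the support, an expanding map typically delivers a unit step once in about $\theta^{-1/2}$ iterations, and the typical factor is $1-\Theta(\sqrt\theta)$ in the sense of Theorem 5.2.

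All results are local and asymptotic, and the neighborhoods depend on $\theta$. The random test matrices of [21] can be expected to have many distinct eigenvalues on the support. Theorems 3.2 and 5.1 allow this case, but Theorem 5.2 does not, and the typical order there remains open. Matrices $M$ that are not proportional to $B$ are also left for future work.
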